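# Prize-Collecting and Quota Subgraph Problems Beyond Connectivity Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(k,\lambda)$-Subgraph problem we seek a cheapest $\lambda$-connected subgraph with at least $k$ nodes. In its prize-collecting version, the quota $k$ is replaced by a penalty on the omitted nodes. In both problems the chosen subgraph must itself be $\lambda$-connected, so an omitted node cannot carry paths of other nodes. The quota problem has a constant approximation ratio for $\lambda=1$ and a polylogarithmic ratio for $\lambda=2$. Chekuri and Korula [2008] asked what can be achieved for $\lambda>2$.

We prove that for every fixed $\lambda\ge3$ and $\varepsilon>0$, both problems are NP-hard to approximate within $n^{1-\varepsilon}$ on $n$-node graphs. This holds for edge- and node-connectivity, with unit costs and maximum degree $\lambda+1$. The exponent is optimal, since a ratio of $\lambda n$ is achievable. The main step is an $N^{1-\varepsilon}$ NP-hardness result for finding a minimum satisfying assignment of a monotone circuit of size $N$ and unrestricted depth. The proof does not use the PCP theorem.

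**Key Words and Phrases:** Prize-collecting, quota problems, edge-connectivity, node-connectivity, hardness of approximation, monotone circuits

## 1. INTRODUCTION

A network designer can often choose which clients to serve. In a *prize-collecting* problem, the designer pays a penalty for the clients left out. In a *quota* problem, at least $k$ clients must be served. For trees, both models admit ratio 2 [Goemans and Williamson 1995; Garg 2005], and the quota algorithm is derived from the prize-collecting one by Lagrangian relaxation. This article studies the same choice for networks that must survive failures.

Hajiaghayi et al. [2012] gave a constant-factor approximation for Prize-Collecting Steiner Network with arbitrary edge-connectivity requirements and monotone submodular penalties. Their ratio is $(1-e^{-1/2})^{-1}\approx2.54$. Their penalties are all-or-nothing: a client that misses its requirement by one path counts as unserved. Such a client may nevertheless remain in the network as a *relay* for other clients. We consider what happens when membership in the network is also all-or-nothing, so that each node either has the required connectivity or is absent.

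The quota problem with this rule is the $(k,\lambda)$-Subgraph problem of Lau et al. [2009]. For $\lambda=2$, ratio $O(\log n\log k)$ was obtained by Lau et al. for edge-connectivity and by Chekuri and Korula [2008] for node-connectivity; see also Nutov [2020]. For metric costs and edge-connectivity, Safari and Salavatipour [2011] obtained a constant ratio for every $\lambda$. For general costs, Lau et al. related the problem to Densest $k$-Subgraph when $\lambda$ is part of the input. Chekuri and Korula listed the design of approximation algorithms for $\lambda>2$ as an open problem.

The closest earlier lower bounds for fixed $\lambda$ concern the smallest subgraph of minimum degree at least $\lambda\ge3$. Amini et al. [2012] ruled out constant ratios for that problem unless $\mathrm P=\mathrm{NP}$. Peleg et al. [2013] ruled out ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms.

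We show that all these problems are NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\lambda\ge3$. Thus, at edge-connectivity three, the permission to use relays makes the difference between a constant and a nearly linear ratio for the prize-collecting problem. Our lower bounds do not apply to the models that allow relays, and we do not improve the ratio 2.54 there.

### 1.1. The Problems

We write $n$ for the number of nodes of the input graph. A graph is *$\lambda$-edge-connected* if it has at least two nodes and stays connected after fewer than $\lambda$ edges are deleted. It is *$\lambda$-node-connected* if it has more than $\lambda$ nodes and stays connected after fewer than $\lambda$ nodes are deleted. The second property implies the first, and the first implies minimum degree at least $\lambda$. A statement about "$\lambda$-connected" graphs applies to both notions.

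**$(k,\lambda)$-Subgraph**

*Instance:* A graph $G=(V,E)$, costs $c_e\ge0$, and an integer $k\ge2$.

*Objective:* Minimize $c(H)$ over the $\lambda$-connected subgraphs $H$ of $G$ with at least $k$ nodes.

**Prize-Collecting $\lambda$-Subgraph**

*Instance:* A graph $G=(V,E)$, costs $c_e\ge0$, a root $s$, and a value oracle for a monotone submodular function $\pi$ on subsets of $V\setminus\{s\}$, with $\pi(\emptyset)=0$.

*Objective:* Minimize $c(H)+\pi(V\setminus V(H))$, where $H$ is either the single node $s$ or a $\lambda$-connected subgraph containing $s$.

Our reduction passes through a third problem. A *monotone circuit* is an acyclic circuit of AND and OR gates with one output. Its *size* is its number of gates, including the inputs. It *accepts* a set $A$ of inputs if it outputs 1 when exactly the inputs in $A$ are set to 1.

**Minimum Monotone Satisfying Assignment for circuits (Circuit-MMSA)**

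*Instance:* A monotone circuit.

*Objective:* Find a smallest accepted set of inputs.

### 1.2. Results

Our main theorem gives one gap that serves all the graph problems above.

**THEOREM 1.1.** *Fix $\lambda\ge3$ and $0<\varepsilon<1/2$. Given a simple $\lambda$-node-connected graph $G$ of maximum degree at most $\lambda+1$, with two distinguished nodes $s,s'$, it is NP-hard to distinguish between the following cases.*

- *Yes: $G$ has a $\lambda$-node-connected subgraph that contains $s$ and $s'$ and has at most $n^{\varepsilon}$ nodes.*
- *No: every nonempty subgraph of $G$ of minimum degree at least $\lambda$ has at least $n^{1-\varepsilon}$ nodes.*

The theorem directly gives hardness $n^{1-\varepsilon}$, for every fixed $\varepsilon>0$, for the smallest subgraph of minimum degree at least $\lambda\ge3$. For our two network problems it determines the exponent of the best ratio, assuming $\mathrm P\ne\mathrm{NP}$.

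**COROLLARY 1.2.** *For every fixed $\lambda\ge3$ and $\varepsilon>0$, both $(k,\lambda)$-Subgraph and Prize-Collecting $\lambda$-Subgraph are NP-hard to approximate within $n^{1-\varepsilon}$. This holds with unit costs and maximum degree $\lambda+1$, and with $k=\lambda+1$ or a penalty on a single node, respectively. Both problems admit ratio $\lambda n$ for arbitrary nonnegative costs.*

PROOF. Give unit costs to the graph of Theorem 1.1. In the quota problem set $k=\lambda+1$. In the prize-collecting problem use root $s$ and charge $n$ if $s'$ is omitted. The optimum is at most $(\lambda+1)n^\varepsilon$ in the Yes case and at least $n^{1-\varepsilon}$ in the No case. Rescaling $\varepsilon$ gives the lower bound.

For the upper bound, try every edge cost $\tau$, and let $G_\tau$ consist of the edges of cost at most $\tau$. We compute a list of $\lambda$-connected subgraphs of $G_\tau$ such that every $\lambda$-connected subgraph of $G_\tau$ lies in one of them.

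For edge-connectivity, repeatedly split along cuts with fewer than $\lambda$ edges. For node-connectivity, repeatedly split along a separator with fewer than $\lambda$ nodes, keep the separator in both pieces, and discard pieces with at most $\lambda$ nodes. In the latter process the sum of $|V(J)|-\lambda+1$ over the pieces $J$ never increases. Hence there are at most $n$ pieces at a time, and at most $n$ rounds of splitting.

Replace each listed graph by a $\lambda$-connected spanning subgraph with at most $\lambda n$ edges [Nagamochi and Ibaraki 1992]. Return the best feasible candidate, including the single node $s$ in the prize-collecting problem. Suppose that an optimal solution $H^*$ has an edge, and let $\tau$ be its largest edge cost. Some candidate contains $V(H^*)$ and costs at most $\lambda n\tau\le\lambda n\,c(H^*)$. This candidate meets the quota, or pays no more penalty than $H^*$. □

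The situation for $\lambda\le2$ is quite different.

**COROLLARY 1.3.** *For fixed $\lambda$, the edge-connectivity version of Prize-Collecting $\lambda$-Subgraph admits a constant ratio if and only if $\lambda\le2$, unless $\mathrm P=\mathrm{NP}$.*

PROOF. By Corollary 1.2, it remains to treat $\lambda\le2$. Run the algorithm of Hajiaghayi et al. [2012] with requirement $\lambda$ between $s$ and every other node. Each solution to our problem is a solution to theirs of the same value.

In their output $H$, let $U$ consist of $s$ and the satisfied nodes. Then $H[U]$ is the component of $s$ if $\lambda=1$, and the component of $s$ after all bridges are deleted if $\lambda=2$. So $H[U]$ is feasible for our problem, and its value is at most that of $H$. □

The last step fails for $\lambda=3$. In $K_{2,3}$ the two nodes of degree three are joined by three disjoint paths, but no subgraph is 3-edge-connected.

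The proof of Theorem 1.1 also gives the following result.

**THEOREM 1.4.** *Fix $0<\varepsilon<1/2$. Given a monotone circuit of size $N$, with fan-in at most two and unrestricted depth, it is NP-hard to distinguish whether it accepts a set of at most $N^\varepsilon$ inputs or accepts only sets of at least $N^{1-\varepsilon}$ inputs.*

Hardness factors of the form $2^{\log^{1-\varepsilon}N}$ are known for this problem, even for formulas [Alekhnovich et al. 2001; Dinur and Safra 2004]. Umans [1999] obtained a polynomial factor when the monotone function is specified by a *nondeterministic* circuit, which may use negations. We know of no earlier polynomial-factor NP-hardness for ordinary monotone circuits, and it is these that our graphs can simulate.

Three ingredients of our proof come from earlier work. Encoding a witness by its neighborhood in an expanding bipartite graph follows Umans [1999]. Marx [2013] used perfect hashing and a monotone simulation of negation to prove parameterized inapproximability for monotone circuits. Composing a circuit with itself to enlarge a gap appears in Alekhnovich et al. [2001]. Our additional step is a monotone circuit that searches the encoded witnesses one prefix at a time, which removes the need for nondeterminism.

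## 2. CLOSED SETS OF GATES

A *gate system* is a finite directed graph without loops in which all in-degrees are at most two. Each vertex is either an AND gate of out-degree one or two, or an OR gate of out-degree two. The out-neighbors of a gate are its *children*. A set $Y$ of gates is *closed* if it contains all children of each of its AND gates and at least one child of each of its OR gates.

A *$\lambda$-neck* is a directed path $z_1\to z_2\to\cdots\to z_\lambda\to o$ such that each $z_i$ has out-degree one and every directed cycle contains $z_1$. Every infinite walk traverses the neck. Every nonempty closed set contains an infinite walk, and therefore contains the neck, including $o$.

When we regard a circuit as a directed graph, arcs go from a gate to the gates that it reads.

### 2.1. Why Is the Obvious Encoding Not Enough?

For $y\in\{0,1\}^i$, define $\operatorname{rail}(y)\in\{0,1\}^{2i}$ to have a 1 in position $(j,\beta)$ exactly when $y_j=\beta$. Given a Boolean circuit $Q$, De Morgan's laws yield a monotone circuit $\widehat Q$ of proportional size, possibly using constants, with
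$$\widehat Q(\operatorname{rail}(y))=Q(y)\qquad\text{for all }y. \tag{1}$$

One could apply this to a formula with $m$ variables and require one of the two inputs of each variable to be set. A satisfying assignment then uses $m$ inputs. But there are only $2m$ inputs altogether, so the gap is at most 2. The difficulty is that (1) says nothing once both inputs of a variable are set.

We will instead let the input set encode a short list of strings. The circuit stores the strings in separate registers and applies (1) to each register.

### 2.2. Two Lemmas and the Proof of the Theorems

The first lemma gives a nearly optimal gap in terms of the number of inputs. The second turns gate systems into graphs. They are proved in Sections 3 and 4.

**LEMMA 2.1.** *For every $0<\eta<1/2$ there is a constant $\gamma\ge1$ with the following property. Given a 3-CNF formula $\varphi$ on $m$ variables, with $m$ sufficiently large, one can construct in polynomial time a monotone circuit $C$ with $M\ge m$ inputs and size $S\le M^\gamma$ such that:*

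1. *if $\varphi$ is satisfiable, then $C$ accepts a set of size at most $M^\eta$;*
2. *if $\varphi$ is unsatisfiable, then every accepted set has size at least $M^{1-\eta}$.*

*The circuit has no constants, its fan-in and fan-out are at most two, and no gate reads its output.*

**LEMMA 2.2.** *Fix $\lambda\ge3$. Given a gate system with a $\lambda$-neck, one can construct in polynomial time a simple graph $G$ of maximum degree at most $\lambda+1$. Its nodes are partitioned into blocks $B_g$, one for each gate $g$, with $2\le|B_g|\le8\lambda^2$, such that:*

1. *for every nonempty closed set $Y$, some $\lambda$-node-connected subgraph of $G$ has node set $\bigcup_{g\in Y}B_g$;*
2. *every nonempty subgraph of $G$ of minimum degree at least $\lambda$ has node set $\bigcup_{g\in Y}B_g$ for some nonempty closed set $Y$.*

PROOF OF THEOREMS 1.1 AND 1.4. Apply Lemma 2.1 with $\eta=\varepsilon/3$. Let $t=\lceil\gamma/\eta\rceil$. This is a constant, and $S\le M^{\eta t}$. Hidden constants below depend only on $\varepsilon$ and $\lambda$.

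*Composition.* Start with one copy of $C$ at level 1, and call its output $o$. For each input $u$ of each copy at a level $j<t$, create a new copy at level $j+1$. Turn $u$ into a unary AND gate that reads the output of that copy. The result is a monotone circuit $C'$ with $M^t$ inputs, and its size $N$ satisfies
$$M^t\le N\le tM^{t-1}S=O\bigl(M^{(1+\eta)t}\bigr). \tag{2}$$

If $\varphi$ is satisfiable, fix a set $A$ accepted by $C$ with $|A|\le M^\eta$. Use $A$ in the first copy, then in the copies attached to members of $A$, and so on. This uses at most $tM^{\eta t}$ copies and gives a set of at most $M^{\eta t}$ inputs accepted by $C'$.

If $\varphi$ is unsatisfiable, every copy with output 1 has at least $M^{1-\eta}$ inputs equal to 1. Hence every set accepted by $C'$ has size at least $M^{(1-\eta)t}$. Since $(1-\eta)/(1+\eta)>1-2\eta$, these bounds and (2) prove Theorem 1.4.

*The gate system.* Add a balanced binary tree whose leaves are the inputs of $C'$, and direct its arcs toward its root $z_1$. Add a path $z_1\to\cdots\to z_\lambda\to o$. Regard the inputs of $C'$ and all new vertices as unary AND gates. We obtain a gate system. Deleting $z_1$ makes it acyclic, so the new path is a $\lambda$-neck.

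If $\varphi$ is satisfiable, take the gates that evaluate to 1 on $A$ in each copy used above. Add the tree paths from the chosen inputs of $C'$, and add the neck. The resulting set is closed and has size
$$O\bigl(M^{\eta t}(S+\log M)\bigr)=O\bigl(M^{2\eta t}\bigr).$$

Suppose that $\varphi$ is unsatisfiable, and let $Y$ be a nonempty closed set. Set to 1 the inputs of $C'$ that lie in $Y$. By induction along the circuit, every gate of $C'$ in $Y$ evaluates to 1. Since $o\in Y$, this input set is accepted. Therefore $|Y|\ge M^{(1-\eta)t}$.

*The graph.* Apply Lemma 2.2, and choose distinct $s,s'\in B_o$. The set of all gates is closed, so $G$ is $\lambda$-node-connected. Also $M^t\le n=O(M^{(1+\eta)t})$. For large $m$, the two parts of the lemma give the Yes case with at most $n^{3\eta}$ nodes and the No case with at least $n^{1-3\eta}$ nodes. □

## 3. PROOF OF LEMMA 2.1

We use the following case of the expander construction of Guruswami et al. [2009, Theorem 1.3].

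**THEOREM 3.1 (GURUSWAMI, UMANS, AND VADHAN).** *Fix $\alpha>0$. For all integers $2\le K\le U$ there is a map $\Gamma:[U]\times[D]\to[M']$, computable in time polynomial in $\log U$, with*
$$D=O\bigl((\log U\log K)^{1+1/\alpha}\bigr),\qquad M'\le D^2K^{1+\alpha},$$
*such that $|\Gamma(X\times[D])|\ge D|X|/2$ for every $X\subseteq[U]$ with $|X|\le K$.*

Set
$$b=\lceil3/\eta\rceil,\qquad q=m^{4b+4},\qquad K=q^b,\qquad M=q^{b+2}.$$
Then
$$q\le M^\eta\qquad\text{and}\qquad K/2\ge q^{b-1}\ge M^{1-\eta}. \tag{3}$$
Apply Theorem 3.1 with $\alpha=1/b$ and $U=2^{m+1}$. For large $m$ we have $K\le U$ and $D\le m^{2b+2}$, and hence $M'\le M$. The inputs of our circuit are the elements of $[M]$.

Identify a binary string $y$ of length at most $m$ with the element $y10^{m-|y|}$ of $\{0,1\}^{m+1}$. This identification is injective. Say that an input set $A\subseteq[M]$ *covers* $y$ if $\Gamma(y,d)\in A$ for every $d\in[D]$.

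Let $h(y)$ be the integer with binary representation $y$, where the empty string has value 0. Thus $h(y\beta)=2h(y)+\beta$ for a bit $\beta$. Let $\mathcal P$ be the set of the first $mK^2$ primes. These primes are bounded by a polynomial in $m$.

**LEMMA 3.2.** *If $|A|<K/2$, then there is $p\in\mathcal P$ such that $h(y)\not\equiv h(y')\pmod p$ for all distinct strings $y,y'$ of equal length that are covered by $A$.*

PROOF. Any $K$ strings have at least $DK/2>|A|$ neighbors under $\Gamma$. So $A$ covers fewer than $K$ strings. For distinct strings of equal length, $|h(y)-h(y')|$ is a positive integer below $2^m$, and has fewer than $m$ prime divisors. Fewer than $mK^2$ primes are therefore excluded. □

### 3.1. The Circuit

For $1\le i\le m$, $d\in[D]$ and $u\in[M]$, let $Q_{i,d,u}$ be a polynomial-size Boolean circuit that tests whether $\Gamma(y,d)=u$ for a given $y\in\{0,1\}^i$. For $\rho\in\{0,1\}^{2i}$ define
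$$T_i(\rho,A)=\bigwedge_{d\in[D]}\ \bigvee_{u\in[M]}\Bigl(\widehat Q_{i,d,u}(\rho)\wedge[u\in A]\Bigr).$$
This is a monotone circuit in $\rho$ and $A$. By (1),
$$T_i(\operatorname{rail}(y),A)=1\iff A\text{ covers }y. \tag{4}$$

For each $p\in\mathcal P$ we build a circuit $C_p$. It has a *register* for every length $i\in\{0,\ldots,m\}$ and residue $a\in\mathbb Z_p$. The register consists of a flag $f_{i,a}$ and a vector $\rho_{i,a}$ of $2i$ bits. Its purpose is to hold a covered string of length $i$ and residue $a$.

At length 0 the vectors are empty, $f_{0,0}=1$, and all other flags are 0. For $i\ge1$, $a\in\mathbb Z_p$ and $\beta\in\{0,1\}$, append $\beta$ to register $(i-1,a)$ and test the result:
$$\sigma_{i,a,\beta}=\bigl(\rho_{i-1,a},\operatorname{rail}(\beta)\bigr),\qquad e_{i,a,\beta}=f_{i-1,a}\wedge T_i(\sigma_{i,a,\beta},A).$$
The extensions that pass the test are written into the registers of length $i$:
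$$f_{i,a'}=\bigvee_{2a+\beta\equiv a'}e_{i,a,\beta},\qquad
\rho_{i,a'}=\bigvee_{2a+\beta\equiv a'}\bigl(e_{i,a,\beta}\wedge\sigma_{i,a,\beta}\bigr). \tag{5}$$
Here congruences are modulo $p$, and operations on vectors are coordinatewise. Finally, let
$$C_p(A)=\bigvee_{a\in\mathbb Z_p}\bigl(f_{m,a}\wedge\widehat\varphi(\rho_{m,a})\bigr),\qquad C_0(A)=\bigwedge_{p\in\mathcal P}C_p(A).$$

The circuit $C_0$ is monotone. Every index ranges over a set of size polynomial in $m$, and we may assume that $\varphi$ has $O(m^3)$ clauses. So $C_0$ can be built in time polynomial in $m$.

If two strings are written into one register, their encodings are combined by OR. Such a collision can only turn zeros into ones. Consequently, a satisfying assignment is detected for every prime, while one prime without collisions is enough to reject. The next two lemmas make this precise.

**LEMMA 3.3.** *If $\varphi$ is satisfiable, then $C_0$ accepts a set of size at most $mD$.*

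PROOF. Let $x$ satisfy $\varphi$, and let $x^{(i)}$ be its prefix of length $i$. Take
$$A=\{\Gamma(x^{(i)},d):1\le i\le m,\ d\in[D]\}.$$
Fix any $p\in\mathcal P$, and let $a_i=h(x^{(i)})\bmod p$. We claim that
$$f_{i,a_i}=1\qquad\text{and}\qquad\rho_{i,a_i}\ge\operatorname{rail}(x^{(i)})$$
for all $i$, where the inequality is coordinatewise.

The claim holds for $i=0$. If it holds for $i-1$, then $\sigma_{i,a_{i-1},x_i}\ge\operatorname{rail}(x^{(i)})$. By (4) and the monotonicity of $T_i$, we get $e_{i,a_{i-1},x_i}=1$. Equation (5) now gives the claim for $i$.

At $i=m$ we obtain $\widehat\varphi(\rho_{m,a_m})\ge\varphi(x)=1$. Thus $C_p(A)=1$ for every $p\in\mathcal P$. □

**LEMMA 3.4.** *If $C_0$ accepts a set $A$ with $|A|<K/2$, then $\varphi$ is satisfiable.*

PROOF. Take the prime $p$ of Lemma 3.2, and consider $C_p$. Let $L_i$ be the set of strings of length $i$ all of whose nonempty prefixes are covered by $A$. The members of $L_i$ have distinct residues modulo $p$. We prove the following statement by induction on $i$:

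> $f_{i,a}=1$ if and only if some $y\in L_i$ has residue $a$, and in that case $\rho_{i,a}=\operatorname{rail}(y)$.

This is clear for $i=0$. Assume it for $i-1$, and consider a pair $(a,\beta)$. If no member of $L_{i-1}$ has residue $a$, then $e_{i,a,\beta}=0$. Otherwise, let $y$ be the unique such member. Then $\sigma_{i,a,\beta}=\operatorname{rail}(y\beta)$. By (4), $e_{i,a,\beta}=1$ exactly when $y\beta\in L_i$.

Hence the pairs with $e_{i,a,\beta}=1$ correspond bijectively to the members of $L_i$, and the member corresponding to $(a,\beta)$ has residue $2a+\beta$. Since these residues are distinct, at most one pair contributes to each register in (5). This proves the statement for $i$.

As $C_p(A)=1$, some register of length $m$ has flag 1 and satisfies $\widehat\varphi$. It holds exactly $\operatorname{rail}(y)$ for some $y\in L_m$. By (1), $y$ satisfies $\varphi$. □

### 3.2. Removing Constants and Bounding the Degrees

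Replace the constant 1 by the first input, and the constant 0 by the AND of all $M$ inputs. On a set of size less than $K/2$, these changes cannot increase the output. So Lemma 3.4 remains valid. On a set containing the first input, they cannot decrease the output. So Lemma 3.3 remains valid with the bound $mD+1\le q$.

Next, replace large fan-ins by binary trees of gates, and large fan-outs by binary trees of unary AND gates. The resulting circuit $C$ has size at most $M^\gamma$ for a constant $\gamma$ depending only on $\eta$. Together with (3), this proves Lemma 2.1. □

## 4. PROOF OF LEMMA 2.2

All blocks are made from one graph $P$, the Cartesian product of a cycle of length $8\lambda+8$ and a clique on $\lambda-1$ nodes. Its nodes are the pairs $(i,j)$ with *column* $i\in\mathbb Z_{8\lambda+8}$ and *row* $j\in\{1,\ldots,\lambda-1\}$. Each column is a clique, and $(i,j)$ is adjacent to $(i\pm1,j)$.

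The graph $P$ is $\lambda$-regular. The node-connectivity of a Cartesian product of connected graphs is at least the sum of their node-connectivities [Sabidussi 1957]. Hence $P$ is $\lambda$-node-connected.

There are $2\lambda+2$ nodes $(i,1)$ with $i$ divisible by 4. Name two of them $w_1=(0,1)$ and $w_2=(4,1)$. Call the others *sockets*, and divide them into two groups of $\lambda$.

For each gate $g$, take a copy of $P$ and delete $w_1$. If $g$ is an AND gate of out-degree two, also delete $w_2$. The remaining nodes form $B_g$, so $|B_g|\le8\lambda^2$. The $\lambda$ neighbors of a deleted node are its *connectors*. Each connector is adjacent in $P$ to exactly one deleted node, and no connector is a socket.

Assign to each arc $g\to g'$ its own group of sockets in $B_{g'}$. This is possible because in-degrees are at most two. Now add edges between the blocks:

- If $g$ is an AND gate, join the connectors of $w_j$ by a perfect matching to the socket group of the $j$th outgoing arc, for each such arc.
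- If $g$ is an OR gate, join the connectors of $w_1$ by a perfect matching to the socket group of each of its two outgoing arcs.

This defines the simple graph $G$. Call a node *rigid* unless it is a socket or a connector of an OR gate. Rigid nodes have degree exactly $\lambda$, and all other nodes have degree at most $\lambda+1$.

**LEMMA 4.1.** *The rigid nodes of a block induce a connected graph. Every other node of the block has at least two rigid neighbors in that block. In particular, every block induces a connected graph.*

PROOF. Row 2 exists because $\lambda\ge3$. For an AND gate, it is a cycle of rigid nodes. For an OR gate, its nodes outside column 0 form a path of rigid nodes, and column 0 has no rigid node. In either case, every rigid node outside row 2 is adjacent to the rigid row-2 node of its column. This proves the first assertion.

A socket $(i,1)$ has the rigid neighbors $(i\pm1,1)$. In the block of an OR gate, a connector $(0,j)$ with $j\ge2$ has the rigid neighbors $(\pm1,j)$. The connector $(1,1)$ has the rigid neighbors $(2,1)$ and $(1,2)$, and the connector $(-1,1)$ is symmetric. □

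We first prove part 2 of Lemma 2.2. Let $H$ be a nonempty subgraph of minimum degree at least $\lambda$, and suppose that it meets $B_g$. A node of $H$ misses at most one of its edges in $G$. So by Lemma 4.1, $H$ contains a rigid node of $B_g$. A rigid node of $H$ misses none of its edges. Applying Lemma 4.1 again, we find that $H$ contains all of $B_g$.

A connector has only $\lambda-1$ edges inside its block, so $H$ must contain an edge from it to another block. Thus $H$ meets the blocks of all children of $g$ if $g$ is an AND gate, and the block of at least one child if $g$ is an OR gate. The gates whose blocks meet $H$ therefore form a closed set, as required.

For part 1, let $Y$ be a nonempty closed set. Select all outgoing arcs of its AND gates. For each of its OR gates, select one arc to a child in $Y$. Let $H$ consist of the blocks of $Y$, their internal edges, and the matchings of the selected arcs.

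**LEMMA 4.2.** *Let $Z$ be a set of fewer than $\lambda$ nodes, and let $v\in B_g\setminus Z$ with $g\in Y$. Then $H-Z$ has a path from $v$ to a node of $B_{g'}$, for some child $g'\in Y$ of $g$.*

PROOF. By Menger's theorem, $P$ has $\lambda$ internally disjoint paths from $v$ to $w_1$. Stop each path at the first node that was deleted in forming $B_g$. The preceding node is a connector. Replace the last edge of the path by the selected matching edge at that connector.

The resulting paths lie in $H$ and end in blocks of children of $g$. They leave $B_g$ through distinct connectors. Their last nodes are distinct too, because each socket has at most one edge leaving its block. So the $\lambda$ paths share only $v$, and one of them avoids $Z$. □

Fix a set $Z$ of fewer than $\lambda$ nodes. The neck lies in $Y$, and one of the $\lambda$ blocks $B_{z_1},\ldots,B_{z_\lambda}$ avoids $Z$. Call it $B_{z_j}$.

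Starting from any node of $H-Z$, apply Lemma 4.2 repeatedly. The gates of the successive blocks form an infinite walk in the gate system, which must visit $z_j$. Hence every node of $H-Z$ is connected to $B_{z_j}$. This block is connected by Lemma 4.1, so $H-Z$ is connected. As $H$ has more than $\lambda$ nodes, it is $\lambda$-node-connected. This proves Lemma 2.2. □

## REFERENCES

Alekhnovich, M., Buss, S., Moran, S., and Pitassi, T. 2001. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symb. Logic 66*, 1, 171–191.

Amini, O., Peleg, D., Pérennes, S., Sau, I., and Saurabh, S. 2012. On the approximability of some degree-constrained subgraph problems. *Discrete Appl. Math. 160*, 12, 1661–1679.

Chekuri, C. and Korula, N. 2008. Min-cost 2-connected subgraphs with $k$ terminals. arXiv:0802.2528.

Dinur, I. and Safra, S. 2004. On the hardness of approximating label-cover. *Inf. Process. Lett. 89*, 5, 247–254.

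Garg, N. 2005. Saving an epsilon: A 2-approximation for the $k$-MST problem in graphs. In *Proceedings of the 37th ACM Symposium on Theory of Computing*. 396–402.

Goemans, M. and Williamson, D. 1995. A general approximation technique for constrained forest problems. *SIAM J. Comput. 24*, 2, 296–317.

Guruswami, V., Umans, C., and Vadhan, S. 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM 56*, 4, Article 20.

Hajiaghayi, M., Khandekar, R., Kortsarz, G., and Nutov, Z. 2012. Prize-collecting Steiner network problems. *ACM Trans. Algor. 9*, 1, Article 2.

Lau, L. C., Naor, J., Salavatipour, M., and Singh, M. 2009. Survivable network design with degree or order constraints. *SIAM J. Comput. 39*, 3, 1062–1087.

Marx, D. 2013. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci. 79*, 1, 144–151.

Nagamochi, H. and Ibaraki, T. 1992. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica 7*, 583–596.

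Nutov, Z. 2020. 2-node-connectivity network design. arXiv:2002.04048.

Peleg, D., Sau, I., and Shalom, M. 2013. On approximating the $d$-girth of a graph. *Discrete Appl. Math. 161*, 2587–2596.

Sabidussi, G. 1957. Graphs with given group and given graph-theoretical properties. *Canad. J. Math. 9*, 515–525.

Safari, M. and Salavatipour, M. 2011. A constant factor approximation for minimum $\lambda$-edge-connected $k$-subgraph with metric costs. *SIAM J. Discrete Math. 25*, 3, 1089–1102.

Umans, C. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*. 465–474.
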